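\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Worst-Case Price of Tuning Prediction-Powered AutoEval\\ in Hindsight Is $\Theta\big(\sqrt{\log\log(1/\delta)}\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{R-AutoEval+} test of Park, Zecchin and Simeone certifies the risk of a model by betting on human labels and on the verdicts of an autoevaluator. It learns both the size of its bet and its reliance on the autoevaluator. With $n$ labels and $S$ candidate reliance factors, its guarantee against the best choice in hindsight loses a factor of order $S\sqrt n$ in evidence. We determine how far any test can reduce this factor, for i.i.d.\ bounded losses and a sample size chosen in advance. In the worst case over distributions and sample sizes, the optimal factor at error level $\delta\to0$ is $\Theta(\sqrt{\log\log(1/\delta)})$ against the whole continuum of reliance factors. The constants depend only on the target risk. Tuning the bet alone was recently shown to be free, and the classical chi-squared limit suggests that a second parameter is free as well. Our lower bound shows that no constant correction suffices, even for an arbitrarily accurate autoevaluator. We also find the optimal order when bets are capped, and show that a fixed cap makes the factor bounded. The upper bound is a tail inequality, uniform in $n$, for the best constant rebalanced portfolio of cash and any two bounded e-values.
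\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

Human labels for evaluating a model are expensive, while verdicts from an autoevaluator, such as a large language model acting as a judge, are cheap but biased. Prediction-powered inference \cite{ppi,ppipp} combines the two into unbiased risk estimates. Testing by betting \cite{wsr} turns these estimates into certificates that are valid in finite samples \cite{einbinder}.

Such a test has two tuning parameters: the bet $\lambda$, and the factor $\rho\in[0,1]$ that sets its reliance on the autoevaluator. The choice $\rho=0$ gives the label-only test \texttt{R-Eval}, and $\rho=1$ gives \texttt{R-AutoEval}. Park, Zecchin and Simeone \cite{park} proposed \texttt{R-AutoEval+}, which learns both parameters online. They showed that the cost of learning disappears from the leading term of the sample complexity as $\delta\to0$. Among the limitations they list are the fixed grid for $\rho$ and the restriction of this guarantee to small $\delta$.

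This paper asks how much of the cost of learning is unavoidable. We consider a data set whose size is chosen in advance, as in the model selection experiments of \cite{park}, and we allow all reliable tests, whether or not they come from a betting strategy.

\subsection{Overview of the Main Results}

\subsubsection{The price of tuning}

Let $R$ be the risk of the model and $\alpha$ the target. A test is \emph{reliable} at level $\delta$ if it certifies the model with probability at most $\delta$ whenever $R>\alpha$. Let $E_n(\lambda,\rho)$ be the wealth earned on $n$ labels by a constant pair $(\lambda,\rho)$. An oracle that knew a good pair in advance could certify when this wealth exceeds $1/\delta$.

Write $E_n^\star$ for the maximum of $E_n(\lambda,\rho)$ over both parameters. We say that a test \emph{pays the price} $\kappa$ if it certifies on every data set with
\begin{equation}\label{eq:price}
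E_n^\star>\kappa/\delta .
\end{equation}
Such a test succeeds whenever any constant pair would have succeeded at level $\delta/\kappa$. Regret bounds give \texttt{R-AutoEval+} the price $2S\sqrt{n+1}$ when $\rho$ is restricted to its grid of $S$ points. For the continuum they give the price $2(n+1)$ (Sec.~\ref{sec:known}).

\subsubsection{Two reasons to expect that tuning is free}

First, Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{ming} proved that maximizing over $\lambda$ alone has price one, for every $n$ and every distribution.

Second, fix a nondegenerate distribution with $R=\alpha$ and let $n\to\infty$. Classical likelihood ratio theory \cite{chernoff,owen} gives a limit for $2\log E_n^\star$ that is stochastically dominated by a $\chi_2^2$ variable, and $\Pr[\chi^2_2>2\log(1/\delta)]=\delta$. In this limit the second parameter is free too.

\subsubsection{The optimal price}

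The expectation is false, and the amount by which it fails can be determined up to constants.

\begin{theorem}[Informal]\label{thm:informal}
Consider i.i.d.\ losses in $[0,1]$ and a sample size chosen in advance. As $\delta\to0$, the smallest price that reliable tests can achieve for all sample sizes is
\[
\kappa=\Theta\Big(\sqrt{\log\log(1/\delta)}\Big).
\]
If the competing bets may risk at most a fraction $c\in[1/2,1]$ of the wealth per round, it is
\[
\kappa=\Theta\bigg(\sqrt{\log\min\Big\{\log\frac1\delta,\ \frac1{1-c}\Big\}}\bigg).
\]
The constants depend only on $\alpha$.
\end{theorem}

On the logarithmic scale, the regret $\log S+\frac12\log n+O(1)$ of \texttt{R-AutoEval+} can therefore be replaced by $\frac12\log\log\log(1/\delta)+O(1)$, without any grid. Against the continuum of reliance factors, no reliable test does better for all $n$. Corollary~\ref{cor:price} is the formal statement.

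\section{Preliminaries: \texttt{R-AutoEval+} and the Best Bet in Hindsight}

This section fixes the notation and recalls the known bounds on the price. Appendix~\ref{app:related} discusses other related work and the origins of our techniques.

\subsection{Prediction-Powered Bets}

Fix $\alpha\in(0,1)$, a loss $\ell$ with values in $[0,1]$, and an autoevaluator $f$. Round $i=1,\dots,n$ supplies a labeled pair $(X_i,Y_i)\sim P_{XY}$ and $r\ge1$ unlabeled inputs $\tilde X_{i,1},\dots,\tilde X_{i,r}\sim P_X$. All draws are independent. The risk is $R=\E[\ell(X,Y)]$. Put
\[
\ell_i=\ell(X_i,Y_i),\qquad
D_i=\frac1r\sum_{j=1}^r\ell(\tilde X_{i,j},f(\tilde X_{i,j}))-\ell(X_i,f(X_i)).
\]
The effective observation of \cite{park} is $\ell_i+\rho D_i$. It has mean $R$ and is at most $1+\rho$. For a cap $c\in[1/2,1]$, define
\begin{equation}\label{eq:wealth}
E_n(\lambda,\rho)=\prod_{i=1}^n\big(1-\lambda(\ell_i+\rho D_i-\alpha)\big),\qquad
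E_n^\star=\max_{0\le\rho\le1}\ \max_{0\le\lambda\le c/(1+\rho-\alpha)}E_n(\lambda,\rho).
\end{equation}
The universal portfolio version of \texttt{R-AutoEval+} uses the full range $c=1$. Its version with the bets of \cite{wsr} uses $c=3/4$.

A test that pays the price $\kappa$ certifies on the whole event \eqref{eq:price}, and the indicator of that event is itself a test. The smallest achievable price is thus
\[
\kappa_c(\delta)=\inf\big\{\kappa>0:\ \Pr[E_n^\star>\kappa/\delta]\le\delta\ \text{ for all $n$ and all $(P_{XY},\ell,f)$ with $R>\alpha$}\big\}.
\]

\subsection{Known Bounds on the Price}\label{sec:known}

The largest bets of \texttt{R-Eval} and of \texttt{R-AutoEval} return, respectively,
\[
A_i=\frac{1-\ell_i}{1-\alpha},\qquad B_i=\frac{2-\ell_i-D_i}{2-\alpha}.
\]
When $R\ge\alpha$, both are e-values, that is, nonnegative variables with mean at most one. With $p_1=\lambda(1-\rho)(1-\alpha)$ and $p_2=\lambda\rho(2-\alpha)$, we have
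\begin{equation}\label{eq:portfolio}
1-\lambda(\ell_i+\rho D_i-\alpha)=1-p_1-p_2+p_1A_i+p_2B_i,\qquad p_1+p_2=\lambda(1+\rho-\alpha).
\end{equation}
Hence $E_n^\star$ is the wealth of the best constant rebalanced portfolio of cash and two assets, subject to $p_1+p_2\le c$. Its logarithm is the maximum of a concave function of two variables.

With $m$ assets, cash included, the universal portfolio with the Dirichlet$(1/2,\dots,1/2)$ prior stays within a factor $2(n+1)^{(m-1)/2}$ of the best constant portfolio \cite{cover}. Taking $m=3$ gives the price $2(n+1)$. Taking $m=2$ at each of $S$ grid points and mixing uniformly, as in \cite[Lemma~1]{park}, gives $2S\sqrt{n+1}$. For a single risky asset, the following result removes the dependence on $n$.

\begin{theorem}[Tuning one parameter is free {\cite[Theorem~3.3]{ming}}]\label{thm:ming}
If $A_1,\dots,A_n$ are independent e-values, then for every $x>0$,
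\[
\Pr\Big[\max_{p\in[0,1]}\prod_{i=1}^n(1-p+pA_i)\ge x\Big]\le \frac1x .
\]
\end{theorem}

A union bound extends this to a grid at price $S$. It gives no bound for the continuum.

\section{The Price of Tuning: Lower Bound and Reliability Guarantee}

Both of our bounds are expressed through
\[
\Lambda_c(t)=1+\log\frac{1}{1-c+1/t}.
\]
In particular, $\Lambda_1(t)=1+\log t$.

\subsection{Lower Bound}

The hard instance combines rare failures of the model with a small amount of noise in the autoevaluator.

\begin{example}\label{ex:main}
Fix $\mu>0$ and $b\in(0,\alpha/2)$, and let $n$ be large. An input is a pair $X=(U,U')$ of independent bits. The bit $U$ indicates a failure and has mean $\mu/n$, and $U'$ is a fair coin. Let $\ell(x,y)=y$ and
\[
Y=U+(1-U)\,\frac{\alpha-\mu/n}{1-\mu/n},\qquad f(X)=Y-bU'.
\]
Then $R=\alpha$, and the autoevaluated loss is always within $b$ of the true loss. Appendix~\ref{app:lower} shows that, for every $t$,
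\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}\Pr[\log E_n^\star>t]\ \ge\
\Pr\Big[\sup_{0<u\le c,\ u<1}\{N\log(1-u)+\mu u\}+\tfrac12\max\{Z,0\}^2>t\Big],
\end{equation}
where $N\sim\mathrm{Poisson}(\mu)$ and $Z\sim\mathcal N(0,1)$ are independent. The first term comes from tuning the bet, and the second from tuning the reliance factor.

Take $c=1$ and $\mu$ slightly above $t$. The outcome $N=0$ alone has probability close to $\ee^{-t}$, which is all that Theorem~\ref{thm:ming} allows. With $k$ failures, $1\le k<t$, the first term falls short of $t$ by about $k\log(\ee t/k)$. The probability of seeing $k$ failures and recovering this deficit from the autoevaluator's noise is of order
\[
\frac{\ee^{-t}}{k\sqrt{\log(\ee t/k)}}.
\]
These terms sum to order $\ee^{-t}\sqrt{\log t}$.

The uncorrected test also fails at ordinary levels. For $\delta=0.1$ and $t=\log10$, the outcomes $k=0,1,2$ together give an error probability above $0.11$. \qed
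\end{example}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\alpha\in(0,1)$, $r\ge1$, $c\in[1/2,1]$, $t\ge4$ and $b>0$. For every sufficiently large $n$ there is an instance with $R>\alpha$ and $|\ell(X,f(X))-\ell(X,Y)|\le b$ for which
\[
\Pr[E_n^\star>\ee^t]\ \ge\ \bigg(\one\{c=1\}+\frac{\sqrt{\Lambda_c(t)}-1}{10}\bigg)\ee^{-t}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Reliability Guarantee}

Since $\exp(\max\{Z,0\}^2/2)$ has infinite mean, \eqref{eq:limit} implies that $\E[E_n^\star]\to\infty$ in Example~\ref{ex:main}. No e-value can therefore stay within a factor of $E_n^\star$ that is independent of $n$, and a matching upper bound cannot come from a better regret bound. Our main result bounds the tail directly.

\begin{theorem}[Tail of the best portfolio of cash and two assets]\label{thm:upper}
Let $(A_i,B_i)_{i\le n}$ be i.i.d.\ pairs in $[0,K]^2$ with $\E[A_i]\le1$ and $\E[B_i]\le1$. The two coordinates may be arbitrarily dependent. There is a constant $C_K$, depending only on $K$, such that for all $n\ge1$, $c\in[1/2,1]$ and $t\ge4$,
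\[
\Pr\bigg[\max_{p_1,p_2\ge0,\ p_1+p_2\le c}\ \prod_{i=1}^n(1-p_1-p_2+p_1A_i+p_2B_i)\ge\ee^t\bigg]\le C_K\sqrt{\Lambda_c(t)}\ \ee^{-t}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The theorem needs no lower bound on variances and no assumption on the support beyond boundedness. By \eqref{eq:portfolio} it applies to $E_n^\star$ with $K=\max\{1/(1-\alpha),3/(2-\alpha)\}$, which is at most $2$ when $\alpha\le1/2$.

\begin{corollary}[Optimal price]\label{cor:price}
There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $r\ge1$, $c\in[1/2,1]$ and $\delta\le10^{-4}$,
\[
\frac1{120}\sqrt{\Lambda_c(\log(1/\delta))}\ \le\ \kappa_c(\delta)\ \le\ C_\alpha\sqrt{\Lambda_c(\log(1/\delta))}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The unbounded part of the price is thus caused by bets that risk almost all of the wealth. With the cap $c=3/4$, both parameters can be tuned in hindsight at a price that is bounded uniformly in $n$, $r$ and $\delta$.

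\section{Conclusion and Further Discussions}

For a sample size chosen in advance, the learning performed by \texttt{R-AutoEval+} can be replaced by optimization in hindsight. The worst-case price has exact order $\sqrt{\log\log(1/\delta)}$, and it is bounded when the bets have a fixed cap. The resulting test needs no grid and does not depend on the order of the rounds. Theorem~\ref{thm:ming} does not extend from one risky asset to two, even up to a constant factor.

The results have the following limitations. (\emph{i}) They settle the order of the price. We have not evaluated $C_\alpha$, and the lower bound grows very slowly, so a threshold for practical use would require good numerical constants. (\emph{ii}) Unlike \texttt{R-AutoEval+}, the test \eqref{eq:price} has no guarantee under optional stopping. (\emph{iii}) The benchmark is the best constant pair $(\lambda,\rho)$, as in the analysis of \cite{park}. We do not claim to dominate strategies whose bets vary over time.

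\appendix

\section{Further Related Work}\label{app:related}

\textbf{Concentration from regret.} Orabona and Jun \cite{orabona} turn portfolio regret into time-uniform confidence bounds. For inference from model annotations, Gao et al.\ \cite{gao} learn a betting direction predictably, which reduces the mixing penalty to that of a single parameter. Their penalty still grows like $\log n$. The closest result to ours is Theorem~\ref{thm:ming}, which settled conjectures of Wang and Zhao and of Gaffke. Our proofs do not use it.

\textbf{Likelihood ratio tails.} Woodroofe \cite{woodroofe} gives large-deviation asymptotics for likelihood ratios in regular exponential families. In Theorem~\ref{thm:upper} the distribution may depend on $n$ and $t$, and the maximizer may approach a singular boundary, which is where the extra factor arises. For a multinomial with three cells, Agrawal \cite{agrawal} bounds the tail of the log-likelihood ratio by $(\ee t/2)^2\ee^{-t}$ for $t>2$. Splitting the simplex into three triangles at the true distribution, Theorem~\ref{thm:upper} gives $O(\sqrt{\log t}\,\ee^{-t})$, although with a constant that depends on the smallest cell probability. Chardon, Pathak and Zhivotovskiy \cite{chardon} found a different two-dimensional anomaly in logistic regression, where the worst-case quantile contains a term $\log\log\log n$. Our correction depends on the level and not on $n$.

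\textbf{Techniques.} Bounding a maximum through a change of measure at each parameter value follows a long tradition \cite{woodroofe,sy}. Lemma~\ref{lem:excursion} uses the Dikin ellipsoid of interior-point theory \cite{nn}. Lemma~\ref{lem:window} uses Esseen's inequality \cite{esseen}, together with a subadditivity argument for characteristic functions in the style of Hal\'asz \cite{halasz}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $b<\alpha/2$, and we use Example~\ref{ex:main}.

\textbf{The limit \eqref{eq:limit}.} Let $D_i'=b\big(U_i'-r^{-1}\sum_j\tilde U'_{i,j}\big)$. These variables are i.i.d., bounded and centered, and they are independent of all failure indicators. Their variance $\tau^2>0$ does not depend on $n$. We have $D_i=D_i'$ unless one of the $r+1$ inputs of round $i$ fails, and the expected number of such rounds is at most $(r+1)\mu$.

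Fix $z\ge0$ and $u\in(0,c]$ with $u<1$. Set
\[
v=\frac{z}{\tau\sqrt n},\qquad \lambda=\frac{u-v}{1-\alpha},\qquad \rho=\frac v\lambda .
\]
Then $\lambda(1+\rho-\alpha)=u$, so the pair is admissible for large $n$. The $i$-th factor in \eqref{eq:wealth} equals $1-u+O(v)$ if $U_i=1$, and $1+(u-v)\mu/(n-\mu)-vD_i$ if $U_i=0$. A second-order expansion of the logarithm and the law of large numbers give
\[
\log E_n(\lambda,\rho)=N_n\log(1-u)+\mu u+zZ_n-z^2/2+o_P(1),
\]
where $N_n=\sum_iU_i$ and $Z_n=-\sum_iD_i'/(\tau\sqrt n)$. The pair $(N_n,Z_n)$ converges in law to $(N,Z)$. Apply the portmanteau theorem to the maximum over a finite set of pairs $(u,z)$, and let this set increase to a countable dense set. This proves \eqref{eq:limit}.

\textbf{The tail of the limit.} Let $\mu>t$ and $k_0=\lfloor(1-c)t\rfloor+1$. Then $k_0/t\le1-c+1/t\le3/4$. For an integer $k\in[k_0,t)$, the choice $u=1-k/t$ is admissible. On $\{N=k\}$ it gives
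\[
N\log(1-u)+\mu u\ge t-d_k,\qquad d_k=k\log(\ee t/k)\ge1 .
\]
The event in \eqref{eq:limit} therefore contains $\{N=k,\ Z>\sqrt{2d_k}\}$. If $c=1$ it also contains $\{N=0\}$.

Stirling's bound $k!\le\ee\sqrt k\,(k/\ee)^k$ and the Gaussian bound $\Pr[Z>x]\ge\ee^{-x^2/2}/(2x\sqrt{2\pi})$ for $x\ge1$ give
\[
\lim_{\mu\downarrow t}\Pr[N=k]\ge\frac{\ee^{-t+d_k}}{\ee\sqrt k},\qquad
\Pr\big[Z>\sqrt{2d_k}\big]\ge\frac{\ee^{-d_k}}{4\sqrt{\pi d_k}} .
\]
The function $x\mapsto1/(x\sqrt{\log(\ee t/x)})$ decreases on $(0,t]$. So, as $\mu\downarrow t$, the outcomes $k\in[k_0,t)$ contribute at least
\[
\frac{\ee^{-t}}{4\ee\sqrt\pi}\int_{k_0}^t\frac{dx}{x\sqrt{\log(\ee t/x)}}
=\frac{\sqrt{\log(\ee t/k_0)}-1}{2\ee\sqrt\pi}\,\ee^{-t}
\ge\frac{\sqrt{\Lambda_c(t)}-1}{2\ee\sqrt\pi}\,\ee^{-t}.
\]
Also $\Pr[N=0]\to\ee^{-t}$. Since $2\ee\sqrt\pi<10$ and $\Lambda_c(t)>1$, the claimed inequality holds strictly for some $\mu>t$ and all large $n$.

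Finally, fix such an $n$ and increase $\Pr[U=1]$ slightly, keeping all loss values unchanged. This makes $R>\alpha$. The sample space is finite, so the probability of the event changes continuously and the inequality is preserved. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The notation of this subsection is independent of the evaluation setting. The relations $\lesssim$ and $\asymp$ hide constants that depend only on $K$. A \emph{dyadic} number is an integer power of two. Adding $1-\E[A]$ to $A$ and $1-\E[B]$ to $B$ can only increase the wealth. After enlarging $K$, we may therefore assume $\E[A]=\E[B]=1$ and $K\ge3$.

Fix an integer $J\ge2$, put $\varepsilon=2^{-J}$, and let
\[
\Theta=\{p=(p_1,p_2):\ p_1,p_2\ge0,\ p_0:=1-p_1-p_2\ge\varepsilon\}.
\]
For $p\in\Theta$, define
\[
e_p=p_0+p_1A+p_2B\in[p_0,K],\qquad l_p=\log e_p,\qquad L(p)=\sum_{i=1}^nl_p(A_i,B_i).
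\]
Let $P_p$ be the law under which the pairs are i.i.d.\ with density $e_p$ relative to their original law. The likelihood ratio of the whole sample is $\exp L(p)$. For a real function $g$ of one pair, let
\[
\|g\|_p^2=n\Var_p(g),\qquad [g]_p^2=n\big(1-|\E_p\ee^{\ii g}|^2\big).
\]
The mean and standard deviation of $L(p)$ under $P_p$ are
\[
\varphi(p)=n\E[e_p\log e_p],\qquad w(p)=\|l_p\|_p .
\]
We also use $V(p)=n\E[(e_p-1)^2]=n\,p^\top\Sigma p$, where $\Sigma$ is the covariance matrix of $(A,B)$.

Let $F$ be either $\Theta$ or a segment in $\Theta$, with affine coordinates. In these coordinates put
\[
H_F=-\nabla^2L=\sum_{i=1}^n\zeta_i\zeta_i^\top,\quad \zeta_i=\frac{\nabla e_p}{e_p}(A_i,B_i),\qquad
I_F=\nabla^2\varphi=n\E\bigg[\frac{\nabla e_p\nabla e_p^\top}{e_p}\bigg]=\E_pH_F .
\]
The Fisher measure on $F$ is $d\vol_F=\sqrt{\det I_F}\,dp$. We call it \emph{length} on a segment, and write $\vol$ when $F=\Theta$. If $F$ is a vertex, determinants equal one and integration means evaluation. The \emph{faces} of $\Theta$ are its three vertices, its three edges and $\Theta$ itself.

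\subsubsection{Proof sketch}

If the maximum of $L$ is large, then $L$ is almost as large on a subset of some face whose volume, measured by $H_F$, is bounded below. After a change of measure, it suffices to integrate the probability under $P_p$ that $L(p)$ falls in a window $[s,s+1]$.

We cut the region of small cash weight into strips $p_0\asymp2^{-j}$. If the law of $L(p)$ were smooth, strip $j$ would contribute $O(j^{-1/2})$, for a total of $O(\sqrt J)$. However, $L(p)$ can be concentrated near a lattice of span of order $j$, which can inflate the window probability by a factor of order $j$. We therefore split its characteristic function into about $j$ frequency bands. Lemma~\ref{lem:smooth} bounds the contribution of every band by $O(j^{-1/2})$. Lemma~\ref{lem:lattice} shows that a high band matters only on a small set of portfolios.

\subsubsection{Useful properties}

\begin{lemma}[Excursion sets]\label{lem:excursion}
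For every sample and every $x$,
\[
\one\Big\{\max_\Theta L\ge x+\tfrac12\Big\}\le3\sum_{\text{faces }F}\int_F\sqrt{\det H_F(p)}\ \one\{L(p)\ge x\}\,dp .
\]
\end{lemma}
\begin{proof}
Start with $F=\Theta$, and let $p$ maximize $L$ on $F$. If $p$ is on the relative boundary, pass to a smaller face containing it. Otherwise $\sum_i\zeta_i=0$ at $p$. Consider the possibly unbounded ellipsoid $\mathcal E=\{p+v:\ v^\top H_F(p)v\le1/4\}$ in the affine hull of $F$.

Moving from $p$ to $p+v\in\mathcal E$ multiplies the $i$-th return by $1+\zeta_i^\top v\in[1/2,3/2]$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, on $\mathcal E$ we have $L\ge L(p)-1/4$ and $H_F\succeq\frac49H_F(p)$.

If $\mathcal E\not\subseteq F$, then $\mathcal E$ meets a smaller face. We pass to that face and lose at most $1/4$ in the maximum. If $\mathcal E\subseteq F$, then $\int_{\mathcal E}\sqrt{\det H_F}$ is at least $\pi/9$ in dimension two and at least $2/3$ in dimension one. The procedure ends with such an ellipsoid or at a vertex, and the total loss is at most $1/2$.
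\end{proof}

\begin{lemma}[Mean, variance and length]\label{lem:basic}\leavevmode
\begin{itemize}
\item[(a)] $V/(2K)\le\varphi\le V$.
\item[(b)] If $h\ge\log(K/p_0)$, then $h^2\ee^{-h}V(p)\le w(p)^2\le V(p)$.
\item[(c)] A segment $[p,p']$ on which $\varphi$ is monotone has length at most $4\sqrt{|\varphi(p')-\varphi(p)|}$. Hence, on any segment, $\{|\varphi-s|\le x\}$ is a union of at most two intervals of total length $O(\sqrt x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $0\le x\le K$ we have $(x-1)^2/(2K)\le x\log x-x+1\le(x-1)^2$.

(b) Let $e,e'$ be independent copies of $e_p$ under the original law. Then $w^2=\frac n2\E[ee'\log^2(e/e')]$ and $V=\frac n2\E[(e-e')^2]$. The ratio of the integrands is $(z/\sinh z)^2$ with $z=\frac12|\log(e/e')|\le h/2$. This ratio decreases in $z$, so it lies in $[h^2\ee^{-h},1]$.

(c) Parametrize the segment by $x\in[0,1]$ so that $\varphi$ increases. Then
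\begin{equation}\label{eq:segment}
\varphi''(x)=n\E\bigg[\frac{(e_{p'}-e_p)^2}{(1-x)e_p+xe_{p'}}\bigg],\qquad\text{so}\qquad
\frac{\varphi''(1/2)}2\le\varphi''(x)\le\frac{\varphi''(1/2)}{2\min\{x,1-x\}} .
\end{equation}
The length is at most $2\sqrt{\varphi''(1/2)}$, and $\varphi(1)-\varphi(0)\ge\varphi''(1/2)/4$. The last assertion follows because a convex function has at most two monotone branches.
\end{proof}

Next, write $[g]_p^2=\frac n2\E_p|\ee^{\ii(g-g')}-1|^2$, with $g'$ an independent copy of $g$. This representation gives
\begin{equation}\label{eq:bracket}
[g_1\pm g_2]_p\le[g_1]_p+[g_2]_p,\qquad\qquad [g]_p\ge\tfrac2\pi\|g\|_p\quad\text{if }\sup g-\inf g\le\pi .
\end{equation}
Both $[g]_p$ and $\|g\|_p$ change by at most a constant factor when $e_p$ changes pointwise by at most a constant factor.

\begin{lemma}[Window probabilities]\label{lem:window}
Let $n\ge6$, $p\in F$ and $h\ge\log(K/p_0)$. For every $s$,
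\begin{equation}\label{eq:window}
\E_p\Big[\sqrt{\det H_F}\,\one\{s\le L(p)\le s+1\}\Big]\lesssim
\sqrt{\det I_F}\ \min\Big\{1,\frac{(w+h)^4}{(\varphi-s)^4}\Big\}\int_0^1\ee^{-[\xi l_p]_p^2/8}\,d\xi .
\end{equation}
Moreover, if $w>0$, every closed interval $\Xi$ of length at most $1/h$ satisfies
\begin{equation}\label{eq:band}
\int_\Xi\ee^{-[\xi l_p]_p^2/8}\,d\xi\lesssim\frac1w\exp\Big(-\frac1{16}\min_{\xi\in\Xi}[\xi l_p]_p^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
Note that $h\ge1$, and that $h$ bounds both $|l_p|$ and the oscillation of $l_p$. Let $L_m$ be the sum of $n-m$ of the terms of $L(p)$. Let $q$ be the supremum of $P_p(s\le L_m+b\le s+1)$ over $m\in\{0,1,2\}$ and $|b|\le2h$.

By the Cauchy--Binet formula, $\det H_F$ is a sum of nonnegative terms that each involve $\dim F$ observations, and $\E_p\det H_F\le\det I_F$. Conditioning on the observations in each term gives $\E_p[\det H_F\,\one\{s\le L\le s+1\}]\le q\det I_F$. By Cauchy--Schwarz, the left side of \eqref{eq:window} is at most $q\sqrt{\det I_F}$.

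To bound $q$, split $L_m$ into two independent sums of at least $n/4$ terms each. Esseen's inequality \cite{esseen} states that every real random variable $S$ satisfies
\[
\sup_x\Pr[x\le S\le x+1]\le C\int_{-1}^1|\E\,\ee^{\ii\xi S}|\,d\xi
\]
with an absolute constant $C$. Since $|\E_p\ee^{\ii\xi l_p}|^{n/4}\le\exp(-[\xi l_p]_p^2/8)$, the probability that either sum lies in a given unit interval is at most a constant times the integral in \eqref{eq:window}. This proves \eqref{eq:window} when $|\varphi-s|<10h$.

Otherwise, the event $s\le L_m+b\le s+1$ forces $|L_m-\E_pL_m|\ge|\varphi-s|-5h\ge|\varphi-s|/2$. One of the two sums then deviates from its mean by at least $|\varphi-s|/4$. Its fourth central moment is at most $3w^4+h^2w^2$. Apply Markov's inequality to this sum and, conditionally on it, Esseen's inequality to the other.

For \eqref{eq:band}, let $\xi_0$ attain the minimum. By \eqref{eq:bracket}, every $\xi\in\Xi$ satisfies $\frac2\pi|\xi-\xi_0|w\le2[\xi l_p]_p$. Bound half of the exponent by its minimum and integrate the other half.
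\end{proof}

\textbf{Strips.} From now on, fix a level $s\ge1$ with $\varepsilon s\ge1/8$, and put
\[
\mathcal M=\{p\in\Theta:\ s/2\le\varphi(p)\le2s\},\qquad \chi=\min\Big\{1,\frac{w^4}{(\varphi-s)^4}\Big\}.
\]
We will use the decomposition
\begin{equation}\label{eq:chi}
\chi\lesssim\sum_{R\ge1\text{ dyadic}}R^{-4}\,\one\{|\varphi-s|\le Rw\}.
\end{equation}
Introduce coordinates $p=(u(1-y),uy)$, so that $e_p=1-u+uY_y$ with $Y_y=(1-y)A+yB$. Since $e_p$ is affine in each coordinate separately, the Fisher matrix in these coordinates has diagonal entries $\varphi_{uu}$ and $\varphi_{yy}$. Hence $d\vol\le\sqrt{\varphi_{uu}\varphi_{yy}}\,du\,dy$.

Fix $j\in\{2,\dots,J\}$, and set
\[
a=2^{-j},\qquad u_0=1-a,\qquad h=\log(K/a)\asymp j,\qquad k=as\ge1/8 .
\]
Let $\mathcal M_j$ be the part of $\mathcal M$ with $1-2a\le u\le u_0$, and let $\mathcal Y$ be its projection on the coordinate $y$. On the line $u=u_0$, define
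\[
f(y)=\varphi(u_0,y),\qquad G(y)=a\,\varphi_u(u_0,y),\qquad \sigma(y)=a^2\varphi_{uu}(u_0,y),\qquad d\nu=\sqrt{f''(y)}\,dy .
\]
Up to constants, $G$ is the increase of $\varphi$ across the strip and $\sqrt\sigma$ is the Fisher width of the strip.

\begin{lemma}[Geometry of a strip]\label{lem:strip}
For $y,y'\in\mathcal Y$ and $u\in[1-2a,u_0]$:
\begin{itemize}
\item[(a)] $\sigma\lesssim G/j$ and $\sigma\lesssim k\lesssim G\lesssim jk$;
\item[(b)] $G/(3a)\le\varphi_u(u,y)\le G/a$ and $d\vol\lesssim a^{-1}\sqrt\sigma\,du\,d\nu$;
\item[(c)] $w(u,y)\asymp w(u_0,y)\gtrsim j\sqrt k$;
\item[(d)] $|G(y)-G(y')|\lesssim\sqrt k\ \nu([y,y'])$ if $y\le y'$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $V=nu^2\Var(Y_y)$ and $u\ge1/2$. By Lemma~\ref{lem:basic}(a), $V(u,y)\asymp f(y)\asymp s$ for $y\in\mathcal Y$. By convexity, $f\lesssim s$ on the convex hull of $\mathcal Y$. Below, $e$ denotes the return at $(u_0,y)$.

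(a) The function
\[
(1-v)\,\varphi_{uu}(v,y)=n\E\bigg[(Y_y-1)^2\frac{1-v}{1-v+vY_y}\bigg]
\]
is nonincreasing in $v$, and $\varphi_u(0,y)=0$. Integrating $\varphi_{uu}$ over $[0,u_0]$ gives $G\ge\sigma\log(1/a)$. Next,
\[
\sigma=(a/u_0)^2\,n\E[(e-1)^2/e],\qquad G=(a/u_0)\,n\E[(e-1)\log e].
\]
Since $e\ge a$, we get $\sigma\lesssim af$ and $G\lesssim ajf$ for all $y$. Convexity in $u$ and $\varphi(0,y)=0$ give $G\ge af$.

(b) For $v\in[1-2a,u_0]$, the return at $(v-a,y)$ is at most twice the return at $(v,y)$. So $\varphi_{uu}(v,y)\le2\varphi_{uu}(v-a,y)$, and integration gives $\varphi_u(u_0,y)\le3\varphi_u(1-2a,y)$. The first claim follows because $\varphi_u$ increases in $u$. The return at $(u,y)$ is within a factor two of $e$. Hence $\varphi_{uu}$ and $\varphi_{yy}$ are comparable to their values at $(u_0,y)$, which gives the second claim.

(c) Lemma~\ref{lem:basic}(b) gives $w^2\gtrsim j^2k$ at both points. The two log-returns differ by $O(a|Y_y-1|/e)$, so their difference has norm $O(\sqrt\sigma)=O(\sqrt k)$ at either point. The two norms are comparable, and the triangle inequality gives the claim.

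(d) Differentiate the formula for $G$, and use Cauchy--Schwarz and $e\log^2e\le(e-1)^2\le K(e-1)^2/e$:
\[
|G'|=\frac a{u_0}\Big|n\E\Big[\partial_ye\,\Big(\log e+\frac{e-1}e\Big)\Big]\Big|\lesssim\sqrt{\sigma f''}.
\]
On the convex hull of $\mathcal Y$ we have $\sigma\lesssim af\lesssim k$.
\end{proof}

\begin{lemma}[A bound for every band]\label{lem:smooth}
$\displaystyle\int_{\mathcal M_j}\frac\chi w\,d\vol\lesssim j^{-1/2}$.
\end{lemma}
\begin{proof}
We first show that, for every $N\ge1$,
\begin{equation}\label{eq:slow}
\int_{\mathcal Y}G^{-1/2}\,\one\{|f-s|\le NG\}\,d\nu\lesssim\sqrt N\log(2N).
\end{equation}
Work on one monotone branch of $f$. For dyadic $\Gamma$, let $S_\Gamma$ be the set of $y\in\mathcal Y$ on this branch with $|f-s|\le NG$ and $\Gamma\le G<2\Gamma$. By Lemma~\ref{lem:basic}(c), $\nu(S_\Gamma)\lesssim\sqrt{N\Gamma}$, so $S_\Gamma$ contributes $O(\sqrt N)$.

Suppose that $S_\Gamma$ and $S_{\Gamma'}$ are both nonempty, with $\Gamma'\le\Gamma/4$. Pick a point in each. Their $\nu$-distance is $O(\sqrt{N\Gamma})$ by Lemma~\ref{lem:basic}(c), and their values of $G$ differ by at least $\Gamma/2$. Lemma~\ref{lem:strip}(d) then gives $\Gamma\lesssim kN$. Since $G\gtrsim k$, only $O(\log(2N))$ of the sets $S_\Gamma$ are nonempty. This proves \eqref{eq:slow}.

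Now put $w_0(y)=w(u_0,y)$ and $Q=\max\{G,w_0\}$. Fix $y\in\mathcal Y$ and $R\ge1$. By Lemma~\ref{lem:strip}(b,c), the set of $u\in[1-2a,u_0]$ with $|\varphi-s|\le Rw$ has Lebesgue measure
\[
\lesssim a\min\{1,Rw_0/G\}\le aRw_0/Q ,
\]
and it is empty unless $|f-s|\le CRQ$ for a constant $C\ge1$. By \eqref{eq:chi}, the integral in the lemma is at most a constant times
\[
\sum_RR^{-3}\int_{\mathcal Y}\frac{\sqrt\sigma}{Q}\,\one\{|f-s|\le CRQ\}\,d\nu .
\]
Split $\mathcal Y$ according to $M\le Q/G<2M$, with $M\ge1$ dyadic. Using $\sigma\lesssim G/j$ and \eqref{eq:slow}, we obtain the bound
\[
j^{-1/2}\sum_{R,M}R^{-3}M^{-1}\sqrt{RM}\,\log(2RM)\lesssim j^{-1/2}.\qedhere
\]
\end{proof}

For integers $0\le m<h$, define the band $\Xi_m=[m/h,(m+1)/h]\cap[0,1]$ and its contribution
\[
\mathcal I_m=\int_{\mathcal M_j}\chi(p)\int_{\Xi_m}\ee^{-[\xi l_p]_p^2/8}\,d\xi\ d\vol(p).
\]
By \eqref{eq:band} and Lemma~\ref{lem:smooth}, $\mathcal I_m\lesssim j^{-1/2}$ for every $m$.

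\begin{lemma}[A bound for high bands]\label{lem:lattice}
If $24\le m<h$, then $\displaystyle\mathcal I_m\lesssim\frac{j\log(2+jk)}{m^2\sqrt k}$.
\end{lemma}
\begin{proof}
For dyadic $R\ge1$ and dyadic $W$, let
\[
\mathcal Z=\mathcal Z_{R,W}=\Big\{p\in\mathcal M_j:\ W\le w<2W,\ \ |\varphi-s|\le Rw,\ \ \min_{\xi\in\Xi_m}[\xi l_p]_p\le R\Big\}.
\]
By Lemma~\ref{lem:strip}(c), this set is empty unless $W\gtrsim j\sqrt k$. Assign each $p$ to the smallest $R$ for which it lies in one of these sets. Then \eqref{eq:band} gives $\mathcal I_m\lesssim\sum_{R,W}R^{-4}W^{-1}\vol(\mathcal Z_{R,W})$. Summing over $R$ and $W$, the lemma follows from
\begin{equation}\label{eq:volZ}
\vol(\mathcal Z)\lesssim(Rh/m)^2\log(2+RW).
\end{equation}

Put $\eta=1/24$. Partition the range of $y$ into the \emph{blocks} $[2^{-i-1},2^{-i}]$, $i\ge1$, and their mirror images about $1/2$. Cut the part of the strip over each block into a bounded number of \emph{cells}, on each of which $p_0$, $p_1$ and $p_2$ vary by a factor of at most $\ee^\eta$.

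\emph{Step 1: each cell contributes $O((Rh/m)^2)$.} Let $p,p'\in\mathcal Z$ lie in one cell, with minimizing frequencies $\xi,\xi'\in\Xi_m$. Put $\Delta=l_{p'}-l_p$, so that $|\Delta|\le\eta$. In this step, all norms and the quantity $w$ are taken at $p$.

The function $\xi'l_{p'}-\xi l_p=\xi'\Delta+(\xi'-\xi)l_p$ has oscillation at most $2\eta+1\le\pi$. By \eqref{eq:bracket}, its norm is $O(R)$. Dividing by $\xi'\ge m/h$ gives
\[
\gamma:=\|\Delta-\beta l_p\|\lesssim Rh/m,\qquad \beta=\frac{\xi-\xi'}{\xi'},\qquad|\beta|\le\frac1m\le\eta .
\]
We now control $\beta$ using the fact that $\varphi(p)$ and $\varphi(p')$ are both close to $s$. Since $\E_p\ee^\Delta=1$,
\[
\varphi(p')-\varphi(p)=n\Cov_p(\ee^\Delta,l_p)+n\E_p[\ee^\Delta\Delta].
\]
The last term lies between $0$ and $\|\ee^\Delta\|^2\le2\|\Delta\|^2$. The map $z\mapsto\ee^z-z$ is $2\eta$-Lipschitz on $[-\eta,\eta]$, so $\|\ee^\Delta-\Delta\|\le2\eta\|\Delta\|$. Therefore
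\begin{equation}\label{eq:tilt}
|\varphi(p')-\varphi(p)-\beta w^2|\le w\gamma+2\eta w\|\Delta\|+2\|\Delta\|^2 .
\end{equation}
Let $x=|\beta|w\le\eta w$. If $x\le\gamma$, then $\|\Delta\|\le2\gamma$. Otherwise $\|\Delta\|\le2x$, and the right side of \eqref{eq:tilt} is at most $w\gamma+12\eta xw=w\gamma+xw/2$. Since $|\varphi(p')-\varphi(p)|\le3Rw$, this gives $x\le6R+2\gamma$.

In both cases $\|\Delta\|\lesssim Rh/m$, and hence
\[
(p'-p)^\top I_\Theta(p)\,(p'-p)=\|\ee^\Delta\|^2\lesssim(Rh/m)^2 .
\]
The matrix $I_\Theta$ is comparable to $I_\Theta(p)$ throughout the cell. So the part of $\mathcal Z$ in the cell has volume $O((Rh/m)^2)$.

\emph{Step 2: few blocks matter.} By the formula in \eqref{eq:segment}, $yf''(y)$ is nondecreasing and $(1-y)f''(y)$ is nonincreasing. So the $\nu$-lengths of the blocks shrink by a factor of at least $\sqrt2$ at each step toward either endpoint. The blocks of length at most $k^{-1/2}$ therefore have total length $O(k^{-1/2})$. By Lemma~\ref{lem:strip}(a,b), the part of $\mathcal M_j$ over them has volume $O(1)$.

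Every point of $\mathcal Z$ has $|f(y)-s|\le2RW+G\lesssim RW^2$. By Lemma~\ref{lem:basic}(c), its coordinate $y$ lies in a fixed union of two intervals of total length $O(\sqrt R\,W)$. Only a bounded number of blocks meet this union without being contained in it. A block that is contained in it and has length above $k^{-1/2}$ has length between $k^{-1/2}$ and $O(\sqrt R\,W)$. By the geometric decay and $k\lesssim W^2$, there are $O(\log(2+RW))$ such blocks. Together with Step 1, this proves \eqref{eq:volZ}.
\end{proof}

\subsubsection{Full proof}

If $n\le5$, the wealth is at most $K^5$ and the theorem is trivial. Let $n\ge6$. We first show that, whenever $s\ge1$ and $\varepsilon s\ge1/8$,
\begin{equation}\label{eq:key}
\Psi(s):=\sum_{\text{faces }F}\int_F\E_p\Big[\sqrt{\det H_F}\,\one\{s\le L(p)\le s+1\}\Big]dp\ \lesssim\ \sqrt J .
\end{equation}
The vertices contribute at most three. We bound the rest with Lemma~\ref{lem:window}, choosing $h$ according to the region.

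\textbf{Outside $\mathcal M$.} Take $h=\log(K/\varepsilon)\lesssim\sqrt s$. Since $w^2\lesssim\varphi$, the integrand relative to $\vol_F$ is $O(\max\{\varphi,s\}^{-2})$. On an edge, the set $\{\varphi\le x\}$ has length $O(\sqrt x)$. In $\Theta$, it lies in the ellipse $\{V\le2Kx\}$, and $I_\Theta\preceq n\Sigma/\varepsilon$, so it has volume $O(x/\varepsilon)=O(xs)$. Summing over $x=2^is$, $i\ge0$, gives a total of $O(1)$.

\textbf{Edges within $\mathcal M$.} Take $h=\log(K/\varepsilon)\lesssim J$. Lemma~\ref{lem:basic}(b) gives $w\gtrsim h$. Covering $[0,1]$ by $O(h)$ bands and using \eqref{eq:band}, the integrand is $O(h\chi/w)$. The points of an edge with $W\le w<2W$ and $|\varphi-s|\le Rw$ have length $O(\sqrt{RW})$. By \eqref{eq:chi}, the edges contribute at most a constant times
\[
h\sum_{R\ge1}\ \sum_{W\gtrsim h}R^{-4}W^{-1}\sqrt{RW}\lesssim\sqrt h\lesssim\sqrt J ,
\]
where $R$ and $W$ are dyadic.

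\textbf{The part of $\mathcal M$ with $p_0\ge1/2$.} If $\Sigma$ is singular, the measure $\vol$ vanishes. Otherwise take $h=\log(2K)$. Then $w\asymp\sqrt s$, and the integrand is at most a constant times $s^{-1/2}\min\{1,s^2/(\varphi-s)^4\}$.

In the coordinates $z=(n\Sigma)^{1/2}p$ we have $d\vol\le2\,dz$ and $V=|z|^2$. Along a ray from the origin, convexity gives $d\varphi/d|z|\ge\varphi/|z|\ge|z|/(2K)$. In polar coordinates, the contribution is therefore at most a constant times
\[
\int_{\mathbb R}s^{-1/2}\min\{1,s^2/x^4\}\,dx\lesssim1 .
\]

\textbf{The strips.} On $\mathcal M_j$ take $h=\log(2^jK)$. Then $w\gtrsim h$ by Lemma~\ref{lem:strip}(c), so the strip contributes $O(\sum_m\mathcal I_m)$. For $x,y>0$ we have $\sum_{m\ge1}\min\{x,y/m^2\}\le2\sqrt{xy}$. Lemmas~\ref{lem:smooth} and~\ref{lem:lattice} thus give
\[
\sum_m\mathcal I_m\lesssim j^{-1/2}+(j/k)^{1/4}\sqrt{\log(2+jk)}\lesssim j^{-1/2}+j^{3/8}k^{-1/8}.
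\]
Since $k=2^{-j}s\ge2^{J-j}/8$, the sum over $j=2,\dots,J$ is $O(J^{1/2}+J^{3/8})$. This proves \eqref{eq:key}.

\textbf{From windows to the tail.} Let $\varepsilon=2^{-J}$ be the largest dyadic number not exceeding $(1-c+1/t)/2$. Then $2\le J\lesssim\Lambda_c(t)$ and $\varepsilon\ge1/(4t)$.

Suppose that a portfolio $p$ with $p_1+p_2\le c$ has log-wealth at least $t$. By concavity, the portfolio $(1-1/t)p$ has log-wealth at least $t-1$. Its cash weight is at least $1-c+c/t\ge\varepsilon$, so it lies in $\Theta$.

Apply Lemma~\ref{lem:excursion} with $x=t-3/2$, take expectations, and change measure to $P_p$ at each $p$. The probability in the theorem is at most
\[
3\sum_F\int_F\E_p\Big[\sqrt{\det H_F}\ \ee^{-L(p)}\,\one\{L(p)\ge t-\tfrac32\}\Big]dp
\ \le\ 3\sum_{i\ge0}\ee^{-s_i}\Psi(s_i),\qquad s_i=t-\tfrac32+i .
\]
Every $s_i$ is at least $t/2$, so $\varepsilon s_i\ge1/8$ and \eqref{eq:key} applies. The right side is $O(\sqrt{\Lambda_c(t)}\,\ee^{-t})$. \qed

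\subsection{Proof of Corollary~\ref{cor:price}}\label{app:cor}

Write $t_0=\log(1/\delta)>9$, $\Lambda=\Lambda_c(t_0)\ge1$ and $t=t_0+\log\kappa$.

\textbf{Upper bound.} For $\kappa\ge1$ we have $\Lambda_c(t)\le\Lambda+\log(t/t_0)\le\Lambda+\kappa$. By \eqref{eq:portfolio} and Theorem~\ref{thm:upper}, the error probability is at most $C_K\sqrt{\Lambda+\kappa}\ \delta/\kappa$. This is at most $\delta$ when $\kappa=C_\alpha\sqrt\Lambda$ and $C_\alpha$ is large enough.

\textbf{Lower bound.} Suppose that the test \eqref{eq:price} is reliable for all $n$. We have $\Lambda_c(4)\ge1+\log(4/3)$. If $t<4$, Theorem~\ref{thm:lower} at level $4$ would give an error probability above $0.013\,\ee^{-4}>10^{-4}$. Hence $t\ge4$, and Theorem~\ref{thm:lower} gives
\[
\kappa\ge\frac{\sqrt{\Lambda_c(t)}-1}{10}\ge0.0118\sqrt{\Lambda_c(t)} .
\]
In particular $\log\kappa\ge-4.5$, so $t\ge t_0/2$. It follows that $\Lambda_c(t)\ge\max\{1,\Lambda-\log2\}\ge\Lambda/2$, and therefore $\kappa\ge\sqrt\Lambda/120$. \qed

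\end{document}
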